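# Observation-error variance and the cost of an unknown error distribution in errors-in-variables regression with a design endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We derive minimax rates for nonparametric errors-in-variables regression when the measurement-error distribution is unknown and there are no replicates, instruments or validation data. The observation-error variance is assumed constant. The design density has bounded support and behaves like $(x-a)^{\beta-1}$ at an unknown lower endpoint $a$, where $\beta\ge1$ is known. Apart from this factor, the density and the regression mean have $s\ge\beta+2$ derivatives on $[a,\infty)$. The mean leaves its value at $a$ with nonzero slope and does not return to it. For centred errors of bounded variance that are ordinary smooth of order $\alpha$, the minimax rate for the observation-error variance is $n^{-(s+2)/(2s+2\alpha+2\beta+3)}$. The minimax rate for the mean, in the interior of the support, is the slower of this rate and the known-error rate $n^{-s/(2s+2\alpha+1)}$. Ignorance of the error distribution therefore leaves the rate for the mean unchanged exactly when $\beta\le1+(2\alpha+1)/s$. There is no loss for any $\beta$ if the observation-error variance is known, or if the measurement errors happen to be normal. The estimators do not use $\alpha$, and the upper bounds extend to nondegenerate quadratic mean–variance relations.

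**Keywords:** Blind deconvolution, measurement error, minimax rate, nonparametric regression, variance estimation, Volterra equation.

**Short title.** Variance and unknown errors.

## 1 Introduction

In errors-in-variables regression we observe independent copies $(W_1,Y_1),\ldots,(W_n,Y_n)$ of a pair satisfying
$$W=X+U,\qquad E(Y\mid X)=g(X),\qquad \operatorname{var}(Y\mid X)=\tau(X),\tag{1.1}$$
where $U$ has zero mean and is independent of $(X,Y)$. Suppose first that the distribution of $U$ is known, and that its characteristic function $\phi_U$ decays like $|t|^{-\alpha}$. A mean with $s$ derivatives can then be estimated at the rate
$$\rho_n=n^{-s/(2s+2\alpha+1)}$$
(Fan and Truong, 1993). Delaigle and Hall (2011) showed that, given enough smoothness, a parametric model for the observation-error variance $\tau$ can be fitted at the root-$n$ rate.

The distribution of $U$ is seldom known. In the normal linear model, a value for the observation-error variance can replace a value for the variance of $U$; see Fuller (1987) for the linear theory. We ask whether this exchange survives in the nonparametric model, where one number would have to replace a whole distribution. We also ask what is lost when that number must itself be estimated.

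We work with the variance model
$$\tau(x)=\theta\,v\{g(x)\},\qquad v(y)=v_0+v_1y+v_2y^2,\tag{1.2}$$
where $v$ is known. The main case is $v\equiv1$, but (1.2) also covers Poisson and overdispersed counts, and responses with constant coefficient of variation. The residual $Y-g(X)$ need not be independent of $X$.

We assume that the density $f_X$ has bounded support and behaves like $(x-a)^{\beta-1}$ at its lower endpoint, and that $g$ moves away from $g(a)$ and stays away. Sections 3 and 4 give the precise conditions. Put
$$r_n=n^{-(s+2)/(2s+2\alpha+2\beta+3)}.$$
We obtain the following rates, and prove that they are minimax when $v\equiv1$.

| Distribution of $U$ | $\theta$ | Rate for $\theta$ | Rate for $g$ |
|---|---|---|---|
| unknown | known | not needed | $\rho_n$ |
| unknown | unknown | $r_n$ | $\rho_n+r_n$ |

In terms of rates, the whole cost of not knowing the error distribution is thus the cost of estimating the observation-error variance.

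Minimax variance estimation with an observed covariate has been studied by Wang *et al.* (2008), Shen *et al.* (2020), Aronow and Lopatto (2026) and Dobriban *et al.* (2026). Song and Yuan (2026) test for heteroscedasticity under measurement error. An unknown error distribution is usually handled through extra data, as in Schennach (2004), Delaigle *et al.* (2008) and Johannes (2009). Delaigle and Hall (2016) rely instead on symmetry of $U$ and asymmetry of $X$. Kneip *et al.* (2015) and Florens *et al.* (2020) estimate an endpoint under normal and symmetric errors, respectively.

The closest work on regression without extra data is that of Schennach and Hu (2013) and Gassiat *et al.* (2022). Both establish identifiability when $Y-g(X)$ is independent of $X$. The second paper also obtains logarithmic rates for the density of a multivariate signal. Neither gives minimax rates for $g$ or for the variance. Our conditions on the design and on the shape of $g$ are stronger than theirs, but we use only two conditional moments of $Y$, and we obtain exact polynomial rates.

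Section 2 introduces the estimator of $\theta$, and section 3 the estimators of $g$ and $f_X$. Their properties are stated in section 4 and proved in the appendix.

## 2 Estimator of θ

### 2.1 Main estimation procedure

Throughout, $\beta\ge1$ is a known real number and $s\ge\beta+2$ is a known integer. For $j=0,1,2$ let
$$\Phi_j(t)=E(Y^je^{itW}),\qquad \widehat\Phi_j(t)=\frac1n\sum_{k=1}^nY_k^je^{itW_k},\qquad R_j=\Phi_j/\Phi_0 .$$
The factor $\phi_U$ cancels from $R_j$. Define
$$V(t)=R_2(t)-R_1(t)^2,\qquad Q(t)=\beta^{-1}t^2\{R_1(t+1)-R_1(t)\}^2,$$
and let $\widehat R_j,\widehat V,\widehat Q$ be the versions computed from the $\widehat\Phi_j$.

Choose a real, infinitely differentiable $\omega$, supported in $[1,2]$, with $\int\omega=1$ and $\int u^{-k}\omega(u)\,du=0$ for $1\le k\le s+1$. Write
$$\langle A\rangle_T=\operatorname{Re}\int A(Tu)\,\omega(u)\,du .$$
Let $\widehat T$ be the largest power of two, $T\ge\log n$, for which
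$$\min_{\log n\le t\le3T}|\widehat\Phi_0(t)|\ge n^{-1/2}T^{s+3/2}.\tag{2.1}$$
Put $\widehat T=0$ if there is no such $T$. Choosing a cut-off from the size of the empirical characteristic function is in the spirit of Diggle and Hall (1993). Our estimator is
$$\widehat\theta=\frac{\langle\widehat V-\widehat Q\rangle_{\widehat T}}{\langle v(\widehat R_1)+v_2\widehat Q\rangle_{\widehat T}},\tag{2.2}$$
with $\widehat\theta=0$ if $\widehat T$ or the denominator is zero. For constant variance the denominator equals 1.

### 2.2 Motivation of the estimator

Let $E_t(Z)=E(Ze^{itX})/E(e^{itX})$. Define $\operatorname{var}_t$ and $\operatorname{cov}_t$ from $E_t$ in the usual way, without complex conjugation. Then $R_j=E_t(Y^j)$, and (1.2) gives $V=\theta v(R_1)+(1+\theta v_2)\operatorname{var}_tg(X)$. Hence
$$V-Q=\theta\{v(R_1)+v_2Q\}+(1+\theta v_2)\{\operatorname{var}_tg(X)-Q\}.\tag{2.3}$$

For large $t$, $E_t$ is governed by the endpoint. Near the endpoint $g$ is almost linear, so $\operatorname{var}_tg(X)$ is close to $\operatorname{cov}_t(X,Y)^2/\operatorname{var}_tX$. The covariance equals $-iR_1'(t)$, and $\operatorname{var}_tX$ is close to $-\beta/t^2$. This leads to $Q$.

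For constant variance, (2.2) is therefore a version of the linear-model formula $\operatorname{var}Y-\operatorname{cov}(X,Y)^2/\operatorname{var}X$. We apply it at frequencies where the endpoint supplies the otherwise unknown denominator.

## 3 Estimators of g and f_X

### 3.1 Background

Fix $M\ge1$. Let $\mathcal G$ be the set of pairs $(f,g)$ of functions on $[0,\infty)$ such that:

(G1) $f(x)=x^{\beta-1}f_*(x)$ is a probability density, $f_*(0)\ge1/M$, and $f_*=0$ on $[M,\infty)$;

(G2) $f_*$, $g$ and their first $s$ derivatives are bounded by $M$ on $[0,\infty)$;

(G3) $|g(x)-g(0)|\ge\min(x,1)/M$ for $x\ge0$.

For $x<0$ put $f(x)=0$ and $g(x)=g(0)$. Condition (G3) does not require $g$ to be monotone. Conditions (G1) and (G2) require the density to taper smoothly at the upper end of its support.

Write $u^{\rm Ft}(t)=\int e^{itx}u(x)\,dx$. To a triple $(f,g,\theta)\in\mathcal G\times[0,M]$ attach
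$$F_0=f^{\rm Ft},\qquad F_1=(fg)^{\rm Ft},\qquad F_2=[f\{g^2+\theta v(g)\}]^{\rm Ft}.$$
For the true triple, translated so that its endpoint is 0, we have $\Phi_j(t)=e^{ita}\phi_U(t)F_j(t)$. Consequently $\Phi_0F_j-\Phi_jF_0=0$, an equation involving neither $\phi_U$ nor $a$.

Cross-multiplication of this kind is standard in blind channel identification (Xu *et al.*, 1995). It also underlies the contrast of Gassiat *et al.* (2022).

### 3.2 Estimator

Define
$$S(f,g,\theta)=\sup_{T\ge1}\frac1T\int_0^Tt^{2\beta}\sum_{j=1}^2|\widehat\Phi_0F_j-\widehat\Phi_jF_0|^2\,dt .$$
Let $(\tilde f,\tilde g,\tilde\theta)$ be any measurable choice from $\mathcal G\times[0,M]$ that comes within 1 of minimising
$$n\,S(f,g,\theta)+\widehat T^{\,2s+4}(\theta-\widehat\theta)^2.\tag{3.1}$$
If $\theta$ is known, fix it at its true value and omit the second term. Finally, with $\bar W$ the sample mean, put
$$\widehat a=\bar W-\int x\tilde f(x)\,dx,\qquad \widehat g(x)=\tilde g(x-\widehat a),\qquad \widehat f_X(x)=\tilde f(x-\widehat a).$$
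No bandwidth has to be matched to the smoothness of $U$.

## 4 Theoretical properties

### 4.1 Properties of the variance estimator

We impose the following assumptions.

**Condition A:**

(A1) $U$ is independent of $(X,Y)$, $E(U)=0$ and $E(U^2)\le M$;

(A2) for some unknown $a$, $X\ge a$ and $(f_X(a+\cdot),g(a+\cdot))\in\mathcal G$;

(A3) (1.2) holds with $0\le\theta\le M$, $v\{g(a)\}\ge1/M$ and $|1+\theta v_2|\ge1/M$;

(A4) $E(Y^4\mid X)\le M$.

The bound on $1+\theta v_2$ excludes binary responses, whose second moment carries no additional information. In the ordinary smooth case we also assume that, for some $\alpha>0$,
$$|\phi_U(t)|\ge M^{-1}(1+|t|)^{-\alpha}\quad\text{for all }t.\tag{4.1}$$
Every $O_p$ statement below is uniform over the distributions satisfying the stated conditions.

**Theorem 4.1.** *Under Condition A, $\widehat T^{\,s+2}(\widehat\theta-\theta)=O_p(1)$. If (4.1) also holds, then $\widehat T^{-(s+2)}=O_p(r_n)$, and so $\widehat\theta-\theta=O_p(r_n)$.*

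The proof, in appendix A.2, does not use (G3).

### 4.2 Properties of the regression estimator

The main tool is a deterministic inequality. It shows that, once $\theta$ is given, the equations of section 3.1 determine $f$ and $g$ with Lipschitz stability, provided that we align the means of the designs rather than their endpoints.

**Theorem 4.2.** *For $(f,g)$ and $(\tilde f,\tilde g)$ in $\mathcal G$, define*
$$D_j=f*(\tilde f\tilde g^{\,j})-(fg^j)*\tilde f,\qquad \mathcal D=\sum_{j=1}^2\big\||t|^\beta D_j^{\rm Ft}\big\|_2,\qquad d=\int x\,(f-\tilde f)(x)\,dx .$$
*There is a constant $C$, depending only on $s,\beta,M$, such that for every real $d'$,*
$$\int_{1/M}^\infty\Big[\{\tilde f(x-d')-f(x)\}^2+f(x)^2\{\tilde g(x-d')-g(x)\}^2\Big]dx\le C\,(\mathcal D+|d'-d|)^2 .$$

Let $\|\cdot\|_J$ denote the $L_2$ norm on $J=\{x\ge a+1/M:f_X(x)\ge1/M\}$.

**Theorem 4.3.** *Under Condition A and (4.1),*
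$$\|\widehat g-g\|_J+\|\widehat f_X-f_X\|_J=O_p(\rho_n+r_n).$$
*If $\theta$ is known, the right-hand side can be replaced by $O_p(\rho_n)$.*

### 4.3 Optimality

**Theorem 4.4.** *Let $v\equiv1$, and let $M$ be sufficiently large in terms of $s,\alpha,\beta$. There is a $c>0$ such that, for all large $n$ and all estimators $\check\theta$ and $\check g$,*
$$\sup P\big(|\check\theta-\theta|\ge c\,r_n\big)\ge c,\qquad \sup P\big\{\|\check g-g\|_J\ge c\,(\rho_n+r_n)\big\}\ge c,$$
*where the suprema are over distributions satisfying Condition A and (4.1). With $\rho_n$ in place of $\rho_n+r_n$, the second bound holds on a subclass in which $\theta$, $f_X$ and the distribution of $U$ are fixed.*

When the distribution of $U$ is known, the deconvolution kernel estimator of Fan and Truong (1993) attains $\rho_n$ on $J$. Indeed, take a rapidly decreasing kernel whose Fourier transform is compactly supported and equals 1 near zero. On $J$, the numerator and denominator then have bias $O(h^s)$ and integrated variance $O(n^{-1}h^{-2\alpha-1})$, and the denominator can be truncated below at $1/M$.

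Comparing exponents, we find that the known-error rate remains attainable without knowledge of either $\theta$ or the error distribution if and only if
$$\beta\le1+\frac{2\alpha+1}{s}.\tag{4.2}$$
This always holds when the density jumps at its endpoint. For example, take $s=5$ and $\alpha=2$, the order of Laplace errors. The rate is $n^{-1/3}$ for $1\le\beta\le2$, and it slows to $n^{-7/23}$ at $\beta=3$.

**Remark 1.** *The exponent of $r_n$ is less than $1/2$ for all $s,\alpha,\beta$. Over these classes, the root-$n$ conclusion of Delaigle and Hall (2011) cannot be extended to unknown error distributions, however large $s$ is.*

### 4.4 Errors that are not ordinary smooth

The same estimator remains consistent when (4.1) is dropped. Put $\ell_n=(\log\log n/\log n)^s$.

**Theorem 4.5.** *Under Condition A alone, $\|\widehat g-g\|_J+\|\widehat f_X-f_X\|_J=O_p(\ell_n)$. Conversely, let $v\equiv1$ and let $M$ be sufficiently large. Then, for some $c>0$, all large $n$ and every estimator $\check g$, we have $\sup P(\|\check g-g\|_J\ge c\,\ell_n)\ge c$, even on a subclass in which $U$ is standard normal and $\theta$ and $f_X$ are fixed.*

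The upper bound combines Theorem 4.2 with the polynomial extrapolation idea of Meister (2007), which was also used by Gassiat *et al.* (2022).

## 5 Conclusion

Under Condition A, knowing the scalar $\theta$ gives the rate for the regression mean that knowing the error distribution would give. When $\theta$ is unknown, its estimation error is added to that rate. For constant variance this addition is unavoidable, and (4.2) says when it matters.

The procedures require $\beta$ and $s$, and the regression estimator also requires $M$. We have not treated adaptation to these quantities, or designs without a power-law endpoint. The estimator $\widehat\theta$ is explicit, but (3.1) is a nonconvex problem, and we make no claim about its computation or its finite-sample behaviour.

## A Appendix

### A.1 Summary and preliminaries

Sections A.2–A.6 prove Theorems 4.1–4.5 in order. The letters $C$ and $c$ denote generic positive constants depending only on $s,\alpha,\beta,M,v,\omega$. By translation we may take $a=0$, and we write $f=f_X$.

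Put $z=-it$ and $N_j=\widehat\Phi_j-\Phi_j$. Let $\delta_0$ be the unit mass at zero, and let $I^\beta$ denote convolution with $x_+^{\beta-1}/\Gamma(\beta)$. Since $f$ is bounded, (A1) and (A4) imply that
$$f_W(w)\,E(Y^{2j}\mid W=w)\le C,\qquad j=0,1,2.\tag{A.1}$$

**Lemma A.1.** *Let $u(x)=x_+^{\beta-1}b(x)$, where $b$ and its first $s$ derivatives are bounded by $C$, and $b=0$ on $[M,\infty)$.*

*(i) For $\operatorname{Im}t\ge0$, $|u^{\rm Ft}(t)|\le C(1+|t|)^{-\beta}$. For real $t\ge2$,*
$$u^{\rm Ft}(t)=\sum_{k<s}\frac{\Gamma(\beta+k)\,b^{(k)}(0)}{k!}\,z^{-\beta-k}+\varrho(t),$$
*where $|\varrho(t)|\le Ct^{-s}$ and $\int_T^\infty|\varrho|^2\le CT^{-2s}$ for $T\ge2$.*

*(ii) On $[0,M+1]$, $u=\Gamma(\beta)I^\beta\{b(0)\delta_0+\ell\}$. Here $\ell$ and its first two derivatives are bounded by $C$, $\ell(0)=\beta b'(0)$, and $\ell'(0)=\beta(\beta+1)b''(0)/2$.*

*Proof.* Let $\pi$ be the Taylor polynomial of degree $s-1$ of $e^xb(x)$ at zero, and write $u=x_+^{\beta-1}e^{-x}\pi+u_1$. For $k\le s$, the derivative $u_1^{(k)}$ is $O(x^{\beta-1+s-k})$ near zero and decays exponentially. Thus $u_1$ has $s$ weak derivatives in $L_1(\mathbb R)\cap L_2(\mathbb R)$. The transform of $x_+^{\beta-1+k}e^{-x}$ is $\Gamma(\beta+k)(1+z)^{-\beta-k}$. Expanding in powers of $1/z$ gives (i).

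For (ii), let $m=\lceil\beta\rceil$ and let $B$ be Beta$(\beta,m-\beta)$, with $B=1$ if $m=\beta$. Then
$$I^{m-\beta}u(x)/\Gamma(\beta)=x_+^{m-1}E\{b(xB)\}/\Gamma(m).$$
The $m$th distributional derivative of this function is $b(0)\delta_0+\ell$, where $\ell$ has $s-m\ge2$ bounded derivatives. The first two moments of $B$ give $\ell(0)$ and $\ell'(0)$. ∎

Since $s\ge\beta+2$, part (i) implies that
$$z^\beta u^{\rm Ft}(t)=\Gamma(\beta)\{b(0)+\beta b'(0)/z\}+O(t^{-2}).\tag{A.2}$$
For $t\ge t_0$, where $t_0$ is a large constant, we therefore have $|F_0|\ge ct^{-\beta}$. On this range we interpret $R_j$ as $F_j/F_0$. The $R_j$ are bounded, and
$$R_1(t)=g(0)+O(t^{-1}),\qquad R_1(t+1)-R_1(t)=O(t^{-2}).\tag{A.3}$$

### A.2 Proof of Theorem 4.1

*Step 1: A calculus for high-frequency averages.*

For integers $k\le l$, say that a function $A$ has *type* $(k,l)$ if, for every $K$, it can be written for $t\ge t_0$ as
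$$A(t)=z^{-k}\pi_0(1/z)+\sum_iz^{\mu_i}\pi_i(1/z)\,u_i^{\rm Ft}(t)+O(t^{-K}).$$
The sum is finite, and the $\pi_i$ are bounded and analytic on a fixed disc about zero. The $u_i$ are integrable on $(0,\infty)$ and satisfy
$$|u_i(x)|\le Cx^{\nu_i-1},\qquad \nu_i>0,\qquad \nu_i-\mu_i\ge l .$$
Bounds may depend on $K$, but are uniform over $\mathcal G$.

Since $|u_i*u_j|(x)\le Cx^{\nu_i+\nu_j-1}$, a product of functions of types $(k,l)$ and $(k',l')$ has type
$$\big(k+k',\ \min(k+l',\,k'+l)\big).$$
Multiplication by $z^2$ lowers both indices by 2.

By Fubini's theorem, the average of the $i$th summand against $\omega$ is $T^{\mu_i}\int u_i(x)\psi_T^{\rm Ft}(Tx)\,dx$. Here $\psi_T$ is supported in $[1,2]$, and each of its derivatives is bounded uniformly in $T$. The average is therefore $O(T^{\mu_i-\nu_i})$. Together with the moment conditions on $\omega$, this shows that
$$A\text{ of type }(1,s+2)\quad\Longrightarrow\quad\langle A\rangle_T=O(T^{-s-2}).\tag{A.4}$$

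Suppose that on $[0,M]$ a function $\varphi$ equals $x^k$ times a polynomial, plus $O(x^l)$, where $0\le k\le l\le k+s$. Then $\varphi f$ equals $x^{\beta-1+k}e^{-x}$ times a polynomial, plus an integrable function that is $O(x^{\beta+l-1})$. Hence $z^\beta(\varphi f)^{\rm Ft}$ has type $(k,l)$.

For $\varphi=1$, the proof of Lemma A.1 gives $z^\beta F_0=\pi_0(1/z)+z^\beta u_1^{\rm Ft}$, with $\pi_0(0)\ge c$ and $z^\beta u_1^{\rm Ft}=O(t^{-2})$. A geometric expansion with sufficiently many terms shows that $1/(z^\beta F_0)$ has type $(0,s)$. Therefore $E_t\varphi(X)$ has type $(k,l)$.

*Step 2: Bias.*

Write $g(x)=g(0)+\gamma x+G(x)$ and $e^{ix}=1+i\{x+Z(x)\}$, where $G$ and $Z$ are $O(x^2)$. Step 1 gives the following types.

| Function | Type |
|---|---|
| $A_0=\operatorname{var}_tX$ | $(2,s+2)$ |
| $A_1=\operatorname{cov}_t\{X,G(X)\}$ | $(3,s+1)$ |
| $\operatorname{var}_tG(X)$ | $(4,s+2)$ |
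| $\operatorname{cov}_t\{Z(X),g(X)\}$ | $(3,s+2)$ |
| $1/E_t(e^{iX})-1$ | $(1,s+1)$ |

The last row uses another geometric expansion, which is valid because $E_t(e^{iX})=1+O(1/t)$ by (A.2). The leading term of $A_0$ is $\beta z^{-2}$, so $B=1-z^2A_0/\beta$ has type $(1,s)$. Moreover,
$$R_1(t+1)-R_1(t)=\frac{\operatorname{cov}_t\{e^{iX},g(X)\}}{E_t(e^{iX})}=i\,(\gamma A_0+A_1+A_2),$$
where $A_2$ has type $(3,s+2)$. It follows that
$$\operatorname{var}_tg(X)-Q=B(\gamma^2A_0+2\gamma A_1)-2\gamma(1-B)A_2+\operatorname{var}_tG(X)-\beta^{-1}z^2(A_1+A_2)^2.$$
Each term on the right has type $(3,s+2)$. By (2.3) and (A.4),
$$\langle V-Q\rangle_T=\theta\,\langle v(R_1)+v_2Q\rangle_T+O(T^{-s-2}).\tag{A.5}$$
This holds for every triple in $\mathcal G\times[0,M]$. By (A.3), the coefficient of $\theta$ is $v\{g(0)\}+O(1/T)$.

*Step 3: The cut-off.*

Put $\kappa_T=n^{-1/2}T^{s+3/2}$ and $m_T=\min_{\log n\le t\le3T}|\Phi_0(t)|$. We have $E(|N_j|^2+|N_j'|^2)\le C/n$, so Sobolev's inequality gives $E\sup_{[0,3T]}|N_j|^2\le CT/n$.

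Let $\mathcal E$ be the event that $\sup_{[0,3T]}|N_j|\le\kappa_T/4$ for every $j$ and every dyadic $T\ge\log n$. By Markov's inequality and summation over $T$, $P(\mathcal E)\to1$.

On $\mathcal E$, the equality $\widehat T=T>0$ implies
$$m_T\ge\tfrac34\kappa_T,\qquad m_{2T}\le\tfrac54\kappa_{2T}.\tag{A.6}$$
Doubling $T$ divides $m_T/\kappa_T$ by at least $2^{s+3/2}$. Thus at most two dyadic values of $T$, both nonrandom, satisfy (A.6).

Under (4.1), $m_T\ge cT^{-\alpha-\beta}$ for large $n$. Hence $\widehat T\ge cn^{1/(2s+2\alpha+2\beta+3)}$ on $\mathcal E$.

*Step 4: Stochastic error.*

Fix $T$ satisfying (A.6), and write $|N|^2=\sum_j|N_j|^2$. On $\mathcal E$, for $T\le t\le3T$,
$$\widehat R_j-R_j=\frac{N_j-R_jN_0}{\widehat\Phi_0}=\frac{N_j-R_jN_0}{\Phi_0}+O(|N|^2/\kappa_T^2).$$
By (A.3), the errors in the numerator and denominator of (2.2) are each of the form
$$\sum_j\frac1T\int_T^{3T}b_jN_j\,dt+O\Big(\frac{T}{\kappa_T^2}\int_T^{3T}|N|^2\,dt\Big),$$
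where the $b_j$ are nonrandom and $|b_j|\le C/\kappa_T$.

By (A.1) and Plancherel's identity, the first term has mean square at most $C/(nT\kappa_T^2)=CT^{-2s-4}$. The bound on the second has mean at most $CT^{-2s-1}$. Both terms are therefore $O_p(T^{-s-2})$. Combining this with (A.5) and (A3), for each of the two possible values of $T$, proves the theorem. The first assertion is trivial when $\widehat T=0$. ∎

### A.3 Proof of Theorem 4.2

The left-hand side is bounded, so we may assume that $\mathcal D$ and $|d'-d|$ are small. We shall fix a small constant $\epsilon$, then a small $x_0\le1/(4M)$, and then the upper bound on $\mathcal D$. In Steps 1–3 the constants $C$ do not depend on $\epsilon$ or $x_0$.

*Step 1: Alignment.*

Define
$$A(y)=\int_0^y(y-u)f(u)\,du\Big/\int_0^yf(u)\,du,$$
and define $\tilde A$ from $\tilde f$ in the same way. Both functions equal $y/(\beta+1)+O(y^2)$. Interchanging the two pairs if necessary, assume that $\tilde A(x_0)\ge A(x_0)$. By continuity, $\tilde A(x_0-\xi)=A(x_0)$ for some $\xi\in[0,Cx_0^2]$. Put
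$$\lambda=\int_0^{x_0}f\Big/\int_0^{x_0-\xi}\tilde f,$$
so that $c\le\lambda\le C$.

Subtracting $g(0)$ from both $g$ and $\tilde g$ leaves $D_1$ unchanged and replaces $D_2$ by $D_2-2g(0)D_1$. We may thus assume that $g(0)=0$. Let $\gamma=g'(0)$ and $\tilde\gamma=\tilde g'(0)$. By (G3), $|\gamma|\ge1/M$.

By (A.2), $z^{2\beta}D_1^{\rm Ft}=c_0+c_1/z+O(t^{-2})$, where
$$c_0=\kappa\,\tilde g(0),\qquad c_1=\kappa\beta(\tilde\gamma-\gamma)+O(|\tilde g(0)|),\qquad\kappa=\Gamma(\beta)^2f_*(0)\tilde f_*(0).$$
Taking $L_2$ norms on $[T,2T]$ gives $|c_0|+|c_1|/T\le C(T^{\beta-1/2}\mathcal D+T^{-2})$ for all $T\ge2$. Consequently,
$$|\tilde g(0)|+|\tilde\gamma-\gamma|\to0\quad\text{uniformly as }\mathcal D\to0.\tag{A.7}$$

Now define
$$f_1=\lambda\tilde f(\cdot-\xi),\quad g_1=\tilde g(\cdot-\xi),\quad p=f_1-f,\quad q_j=f_1g_1^j-fg^j,\quad\eta=g_1-g.$$
Let $P_1(x)=\int_0^xp$ and $P_2(x)=\int_0^xP_1$. The choice of $\xi$ and $\lambda$ ensures that
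$$P_1(x_0)=P_2(x_0)=0.\tag{A.8}$$
Direct expansion gives
$$q_1=gp+f_1\eta=g_1p+f\eta,\qquad q_2=2gq_1-g^2p+f_1\eta^2=(g+g_1)q_1-gg_1p.\tag{A.9}$$

*Step 2: Reduction to Volterra equations.*

We work on $[0,M+1]$, which contains the supports of $f$ and $f_1$. By Lemma A.1(ii),
$$f=\Gamma(\beta)I^\beta\{f_*(0)\delta_0+\ell_0\},\qquad fg^j=\Gamma(\beta)I^\beta\ell_j\quad(j=1,2).$$
Let $k_j$ solve $f_*(0)k_j+\ell_0*k_j=\ell_j$, so that $fg^j=f*k_j$. Gronwall's inequality bounds $k_j$, and differentiating the equation bounds $k_j'$ and $k_j''$. Also,
$$k_1(0)=\beta\gamma,\qquad k_2(0)=0,\qquad k_2'(0)=\beta(\beta+1)\gamma^2.$$

Put $d_j=q_j-k_j*p$. Then $f*d_j=\lambda D_j(\cdot-\xi)$. By Lemma A.1(i) and the Paley–Wiener theorem, $D_j=I^\beta D_j^\sharp$, where $D_j^\sharp$ is supported on $[0,\infty)$ and has transform $z^\beta D_j^{\rm Ft}$. Cancelling $I^\beta$, we obtain
$$\Gamma(\beta)\{f_*(0)d_j+\ell_0*d_j\}=\lambda D_j^\sharp(\cdot-\xi).$$
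Gronwall's inequality now gives $\|d_j\|_{L_2[0,M+1]}\le C\mathcal D$.

Substituting $q_j=k_j*p+d_j$ into (A.9) yields two forms of the same equation:
$$g^2p-2g\,(k_1*p)+k_2*p=2gd_1-d_2+f_1\eta^2,\tag{A.10}$$
$$gg_1p=(g+g_1)(k_1*p+d_1)-k_2*p-d_2.\tag{A.11}$$

*Step 3: Near the endpoint.*

The coefficient of $p$ in (A.10) vanishes at zero, so Gronwall's inequality is not available there. We use a Hardy inequality instead. In this step all norms are in $L_2[0,x_0]$.

Put $\mathcal N=\|x^2p\|+\|xP_1\|+\|P_2\|$ and $\partial=x\,d/dx$, and define
$$H=x^2p-2\beta xP_1+\beta(\beta+1)P_2=(\partial-\beta)(\partial-\beta-1)P_2 .$$
If $w$ is Lipschitz and $w(x_0)=0$, integration by parts gives $\int_0^{x_0}w\,(\partial-k)w=-(k+\frac12)\|w\|^2$. Hence $\|w\|\le\|(\partial-k)w\|$ for $k\ge1$. By (A.8), this applies to both $w=(\partial-\beta-1)P_2$ and $w=P_2$. Therefore $\mathcal N\le C\|H\|$.

Integration by parts also gives
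$$k_1*p=\beta\gamma P_1+k_1'(0)P_2+k_1''*P_2,\qquad k_2*p=\beta(\beta+1)\gamma^2P_2+k_2''*P_2 .$$
Since $g=\gamma x+O(x^2)$, the left side of (A.10) differs from $\gamma^2H$ by at most $Cx_0\mathcal N$ in norm. For small $x_0$ we conclude that
$$\mathcal N\le C(\mathcal D+\|f_1\eta^2\|),\qquad\|xf_1\eta\|\le C(\mathcal D+\mathcal N).\tag{A.12}$$
The second inequality follows from $f_1\eta=d_1+k_1*p-gp$.

It remains to absorb the quadratic term. On $[\xi,x_0]$ we have $|\eta'|\le|\tilde\gamma-\gamma|+2Mx_0$, and also $|\eta(\xi)|\le|\tilde g(0)|+Cx_0^2$. By (A.7), taking first $x_0$ and then $\mathcal D$ small ensures that
$$|\eta'|\le\epsilon,\qquad b:=|\eta(\xi)|/\epsilon\le x_0/2,\qquad\xi\le x_0/2.$$

For $x\ge\xi+b/4$ these bounds give $|\eta(x)|\le5\epsilon x$. On $[\xi,\xi+b/2]$, $|\eta|$ lies between $\epsilon b/2$ and $3\epsilon b/2$. Moreover, $f_1(x)\le Cf_1(x+b/4)$ for $\xi\le x\le\xi+b/4$. Thus the integral of $f_1^2\eta^4$ over $[\xi,\xi+b/4]$ is at most $C$ times its integral over $[\xi+b/4,\xi+b/2]$. Since $f_1=0$ to the left of $\xi$,
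$$\|f_1\eta^2\|\le C\epsilon\,\|xf_1\eta\|.$$
For sufficiently small $\epsilon$, this and (A.12) give $\mathcal N\le C\mathcal D$.

*Step 4: Away from the endpoint.*

For $x\ge x_0$, (G3) and (A.7) give $|gg_1|\ge c$. By (A.8),
$$(k_j*p)(x)=\int_0^{x_0}k_j''(x-u)P_2(u)\,du+\int_{x_0}^xk_j(x-u)p(u)\,du .$$
The first integral is $O(\mathcal D)$ by Step 3. Hence (A.11) implies
$$|p(x)|\le C\Big\{\mathcal D+|d_1(x)|+|d_2(x)|+\int_{x_0}^x|p|\Big\}.$$
By Gronwall's inequality, $p$ has norm at most $C\mathcal D$ in $L_2[x_0,M+1]$. The same bound follows for $q_1$ and, by (A.9), for $f\eta$ and $f_1\eta$.

By (A.8), both $p$ and $xp$ integrate to zero over $[0,x_0]$. Their integrals over the whole line are therefore $O(\mathcal D)$. This means that
$$\lambda=1+O(\mathcal D),\qquad\xi=d+O(\mathcal D).$$

All members of $\mathcal G$ are uniformly Lipschitz on $[1/(4M),\infty)$. Replacing $\lambda$ by 1 and $\xi$ by $d'$ therefore costs $O(\mathcal D+|d'-d|)$ in the required norm. We have bounded both $f\eta$ and $f_1\eta$, so the change of variable $x\mapsto x+\xi$ gives the result also when the pairs were interchanged in Step 1. ∎

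### A.4 Proof of Theorem 4.3

*Step 1: A maximal inequality.*

Let $Z_n^2=\sup_{T\ge1}T^{-1}\int_0^T\sum_j|N_j|^2$. We claim that $E(Z_n^2)\le C/n$. It suffices to bound the supremum over dyadic $T$ of
$$T^{-1}\int|N_j(t)|^2e^{-t^2/(2T^2)}\,dt .$$

Expand this as a double sum over the observations. The diagonal terms contribute at most $Cn^{-2}\sum_k(Y_k^{2j}+EY^{2j})$, whatever the value of $T$. The remaining terms form a degenerate $U$-statistic, whose kernel is the doubly centred version of
$$(2\pi)^{1/2}\,Y_1^jY_2^j\exp\{-T^2(W_1-W_2)^2/2\}.$$
By (A.1), this statistic has mean square at most $C/(n^2T)$. Summing the square roots over dyadic $T$ proves the claim.

*Step 2: Low frequencies.*

By Lemma A.1, $t^\beta|F_j|\le C$ for every triple. At the true triple we therefore have $S\le CZ_n^2$. By Theorem 4.1, the value of (3.1) is $O_p(1)$ at the true triple, and hence also at the fitted one. In particular,
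$$\widehat T^{\,s+2}|\tilde\theta-\theta|=O_p(1).\tag{A.13}$$

Let $\tilde F_j$ correspond to the fitted triple, and put $\Psi_j=F_0\tilde F_j-F_j\tilde F_0$. Then
$$\widehat\Phi_0\tilde F_j-\widehat\Phi_j\tilde F_0=\phi_U\Psi_j+N_0\tilde F_j-N_j\tilde F_0 .$$
It follows that
$$\sup_{T\ge1}\frac1T\int_0^Tt^{2\beta}|\phi_U\Psi_j|^2\,dt=O_p(1/n).\tag{A.14}$$
So far we have not used (4.1).

*Step 3: High frequencies.*

By Lemma A.1(i), for $t\ge2$ the function $t^\beta\Psi_j$ is a linear combination of $t^{-\beta},\ldots,t^{-\beta-2s+2}$, plus a remainder whose norm in $L_2[T,\infty)$ is at most $CT^{-s}$. On the span of these powers, the norms of $L_2[T,\infty)$ and $L_2[T,2T]$ are equivalent. By scaling, the constants do not depend on $T$. Using conjugate symmetry for negative $t$, we obtain, for $T\ge2$,
$$\big\||t|^\beta\Psi_j\big\|_2\le C\|t^\beta\Psi_j\|_{L_2[0,2T]}+CT^{-s}.$$

In the notation of Theorem 4.2, $\Psi_1=D_1^{\rm Ft}$ and
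$$\Psi_2=(1+\theta v_2)D_2^{\rm Ft}+\theta v_1D_1^{\rm Ft}+(\tilde\theta-\theta)\,F_0\,\{\tilde f\,v(\tilde g)\}^{\rm Ft}.$$
By (A3) and Lemma A.1(i), therefore,
$$\mathcal D\le C\Big(\sum_{j=1}^2\|t^\beta\Psi_j\|_{L_2[0,2T]}+T^{-s}+|\tilde\theta-\theta|\Big).\tag{A.15}$$

*Step 4: Conclusion.*

By (4.1) and (A.14), the sum in (A.15) is $O_p(n^{-1/2}T^{\alpha+1/2})$. Taking $T=n^{1/(2s+2\alpha+1)}$ gives $\mathcal D\le O_p(\rho_n)+C|\tilde\theta-\theta|$. The last term is zero if $\theta$ is known. Otherwise it is $O_p(r_n)$, by (A.13) and Theorem 4.1.

Since $E(U)=0$, we have $\widehat a=d+O_p(n^{-1/2})$. Theorem 4.2, with $d'=\widehat a$, completes the proof. ∎

### A.5 Proof of Theorem 4.4

We use the following form of the two-point bound (Tsybakov, 2009, Chapter 2). If two laws have Kullback–Leibler divergence at most $C$, then the two error probabilities of any test between them sum to at least $e^{-C}/2$. Constants in the constructions below do not depend on $M$, which is chosen last.

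*Step 1: Building blocks.*

Fix an integer $K\ge s+\alpha+\beta+3$. Let $f$ be the density proportional to $x^{\beta-1}(1-x)^K$ on $[0,1]$. Let $g^\circ$ be smooth and nondecreasing, equal to $x$ on $[0,3/2]$, and eventually equal to 2. For large $M$, the set $J$ contains $[1/4,1/2]$ in every model below.

Given $g$ with $|g|\le3$, and $\theta\in[50,51]$, let $Y$ take the values $0,\pm10$, with
$$P(Y=\pm10\mid X)=\{g(X)^2+\theta\pm10\,g(X)\}/200 .$$
Then $Y$ has conditional mean $g(X)$ and conditional variance $\theta$. All three probabilities exceed $1/10$, and each is affine in the first two conditional moments.

Let $f^\circ$ be the error density with characteristic function
$$\phi^\circ(t)=\tfrac12(1+t^2)^{-\alpha/2}+\tfrac12(1+|t|)e^{-|t|}.$$
It is a mixture of a symmetric gamma density and the density $2/\{\pi(1+u^2)^2\}$, and it satisfies (A1) and (4.1). As in Fan (1991), the polynomial tail is there to control a chi-squared distance. Both $\phi^\circ$ and its first two derivatives are $O\{(1+|t|)^{-\alpha}\}$. Define
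$$\|\psi\|_*^2=\sum_{k=0}^2\int(1+|t|)^{-2\alpha}\,|(x^k\psi)^{\rm Ft}(t)|^2\,dt .$$

Consider two models with responses of the above form, the second having error density $f^\circ$ and design supported in $[0,1]$. Suppose that their functions $f_W(w)E(Y^j\mid W=w)$ differ by $f^\circ*\psi_j$, for $j=0,1,2$. In the second model, $f_W(w)\ge c(1+w^2)^{-2}$. Bounding the divergence by the chi-squared distance, and using Plancherel's identity, we obtain for one observation
$$\mathrm{KL}\le C\sum_j\int(1+w^2)^2(f^\circ*\psi_j)^2\,dw\le C\sum_j\|\psi_j\|_*^2 .\tag{A.16}$$

Suppose next that $\psi$ is a sum of pieces supported on disjoint subintervals of $[0,1]$ of length $H$, and that each piece has vanishing moments up to order $\lceil\alpha\rceil+1$. Then
$$\|\psi\|_*\le CH^\alpha\|\psi\|_2 .\tag{A.17}$$
For frequencies $|t|\ge1/H$ this is immediate. For $|t|<1/H$, use the fact that $x^k\psi$ is the $\lceil\alpha\rceil$th derivative of a function whose $L_2$ norm is at most $CH^{\lceil\alpha\rceil}\|\psi\|_2$.

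*Step 2: The bound $\rho_n$.*

Take the design $f$, the error density $f^\circ$, $\theta=50$ and $h=n^{-1/(2s+2\alpha+1)}$. Let $L_0\ne0$ be smooth and supported in $(0,1)$, with vanishing moments up to order $K$. Choose disjoint intervals $[x_l,x_l+h]\subset[1/4,1/2]$, their number being of order $1/h$. For signs $b_l=\pm1$, put
$$g_b(x)=g^\circ(x)+h^s\sum_lb_l\,L_0\{(x-x_l)/h\}\big/f(x).$$
These models satisfy Condition A.

Changing one sign gives $\psi_0=0$, $\psi_1=\pm2h^sL_0\{(x-x_l)/h\}$ and $\psi_2=2x\psi_1$. By (A.16) and (A.17), $\mathrm{KL}\le Ch^{2s+2\alpha+1}=C/n$.

Now apply Assouad's argument. Under uniformly random signs, any decoder has an expected proportion of errors at least $c$. It therefore has a proportion at least $c/2$ with probability at least $c/2$. Decode each sign by choosing the candidate closer to $\check g$ on its interval. Each error contributes at least $ch^{2s+1}$ to $\|\check g-g\|_J^2$. This proves the bound $h^s=\rho_n$.

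*Step 3: Moving noise from the error to the design.*

Now put $h=n^{-1/(2s+2\alpha+2\beta+3)}$ and $\Delta=h^{s+2}=r_n$. Choose a smooth $L$, supported in $[1/2,1]$, with $\int u^2L=1$ and with all other moments of orders $0,\ldots,K+2$ equal to zero. Put
$$e(u)=h^{s-1}L(u/h),\qquad\nu=\delta_0+e .$$
The signed measure $\nu$ has mass 1, mean 0 and second moment $\Delta$. Since $|f^\circ*e|(u)\le Ch^{s-1}(1+u^2)^{-2}$, the function $f^\circ*\nu$ is a probability density for large $n$. It satisfies (A1) and (4.1), because $\|e\|_1=O(h^s)$.

*Model 1* has design $f$, variance 50, error density $f^\circ*\nu$ and mean $g_1=g^\circ+\zeta$. The correction $\zeta$ will be chosen in Step 4. It will satisfy $\zeta(0)=0$ and $|\zeta^{(k)}|\le Ch^{s+1-k}$ for $1\le k\le s$.

Define
$$m_j(x)=\int f(x-u)\{g_1(x-u)-g_1(x)\}^j\,\nu(du),\qquad j=0,1,2 .$$
Let $\chi$ be a smooth cut-off equal to 1 for $x\le1-2h$ and to 0 for $x\ge1-h$, with $|\chi^{(k)}|\le Ch^{-k}$. *Model 2* has variance $50+\Delta$, error density $f^\circ$, and design and mean
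$$f_2=\kappa\{f+\chi\,(e*f)\},\qquad g_2=g_1+\chi\,m_1/m_0,$$
where $\kappa=1+O(h^K)$ is the normalising constant.

On $[0,h/2]$ we have $e*f=m_1=0$. On $[h/2,1-h]$ we have $\sup_{[x-h,x]}f\le Cf(x)$ and $|f^{(k)}|\le Ch^{-k}f$. After the substitution $w=x-u$, derivatives in $x$ fall only on $e$ and on $g_1(x)$. On this interval, for $k\le s$, we obtain
$$|\{(e*f)/f\}^{(k)}|\le Ch^{s-k},\qquad|(m_1/f)^{(k)}|\le Ch^{s+1-k}.$$
Both models therefore satisfy Condition A for large $M$ and $n$.

In (A.16) we may take
$$\psi_j=f_2\,E_2(Y^j\mid X=\cdot)-\nu*\{f\,E_1(Y^j\mid X=\cdot)\}.$$
These functions are supported in $[0,1+h]$ and are $O(h^K)$ on $[1-2h,1+h]$. On $[0,1-2h]$, apart from terms $O(h^K)$ due to $\kappa$,
$$\psi_0=\psi_1=0,\qquad\psi_2=\Delta m_0+m_1^2/m_0-m_2=\Lambda+\Omega .$$
Here $\Lambda=\Delta f-f*(u^2e)$ and, writing $\zeta_u(x)=\zeta(x)-\zeta(x-u)$,
$$\Omega(x)=\Delta\,(e*f)(x)+\frac{m_1(x)^2}{m_0(x)}-\int f(x-u)\{2u\,\zeta_u(x)+\zeta_u(x)^2\}\,e(u)\,du .\tag{A.18}$$
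Set $\Omega=0$ outside $[0,1-2h]$. The function $\Lambda$ is defined on the whole line and is $O(h^K)$ beyond $1-2h$.

We have $\Lambda^{\rm Ft}(t)=\Delta f^{\rm Ft}(t)\{1-(u^2L)^{\rm Ft}(ht)\}$. The last factor and its first two derivatives are $O\{\min(1,|ht|)^{K-1}\}$. By Lemma A.1, $f^{\rm Ft}$ and its first two derivatives are $O\{(1+|t|)^{-\beta}\}$. Hence
$$\|\Lambda\|_*^2\le C\Delta^2h^{2\alpha+2\beta-1}=C/n.\tag{A.19}$$

*Step 4: Removing the low frequencies of $\Omega$.*

Although $\Omega$ is of second order, its low frequencies could distinguish the two models. We choose $\zeta$ to remove them.

Partition $[0,1-2h]$ into cells $I_l=[lH,(l+1)H]$, where $H$ is of exact order $h\log(1/h)$. Let $b\ge0$ be a nonzero smooth function supported in $[1/4,3/4]$. For an array $\lambda=(\lambda_{lk})$, define
$$\zeta'\{H(l+y)\}=b(y)\sum_{k=0}^K\lambda_{lk}\,y^k,\qquad0\le y\le1,$$
with $\zeta'=0$ outside the cells. Write $|\lambda|=\max|\lambda_{lk}|$, and let $\bar f_l$ be the supremum of $f$ on $[lH-h,(l+1)H]$.

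Since $f$ is unimodal, $\int_{I_l}|f(x-u)-f(x)|\,dx\le Ch\bar f_l$ for $0\le u\le h$. Also, $\zeta_u=u\zeta'+O(h^2|\lambda|/H)$. The first two terms in (A.18) are $O(\Delta h^s\bar f_l)$ on $I_l$. For $|\lambda|\le1$ we therefore have
$$\frac1H\int_{I_l}|\Omega+2\Delta f\zeta'|\le C\Delta\bar f_l\Big(h^s+\frac hH|\lambda|+|\lambda|^2\Big).\tag{A.20}$$

On the middle half of every cell, $f\ge c\bar f_l$. The matrices with entries
$$\bar f_l^{-1}\int_0^1y^{j+k}\,b(y)\,f\{H(l+y)\}\,dy,\qquad0\le j,k\le K,$$
are therefore uniformly positive definite. Consider the equations
$$\int_0^1y^j\,\Omega\{H(l+y)\}\,dy=0\qquad\text{for all }l\text{ and }0\le j\le K.$$
By (A.20), inverting the matrices puts these equations in the form $\lambda=\Theta(\lambda)$. The map $\Theta$ is continuous and satisfies
$$|\Theta(\lambda)|\le C_1\{h^s+(h/H)|\lambda|+|\lambda|^2\}.$$
For large $n$, it maps the cube $|\lambda|\le2C_1h^s$ into itself. Brouwer's theorem provides a fixed point.

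The resulting $\zeta$ obeys the derivative bounds required in Step 3. Moreover, $|\Omega|\le C\Delta h^s$, and $\Omega$ has vanishing moments up to order $K$ on each cell. By (A.17), and since $s\ge\beta+2$,
$$\|\Omega\|_*^2\le CH^{2\alpha}\Delta^2h^{2s}=o(\Delta^2h^{2\alpha+2\beta-1})=o(1/n).$$

*Step 5: Conclusion.*

The terms $O(h^K)$ contribute $O(1/n)$ to (A.16). By (A.19) and Step 4, the divergence between the two $n$-sample laws is bounded. The variances differ by $\Delta=r_n$, which proves the bound for $\theta$.

On $[1/4,1/2]$, Taylor expansion gives
$$m_1(x)=-\int uf(x-u)e(u)\,du+O(h^{2s+1})=\Delta f'(x)+o(\Delta).$$
Thus $g_2-g_1=\Delta f'/f+o(\Delta)$ there, and the two means are at least $c\,r_n$ apart in $L_2[1/4,1/2]$. Together with Step 2, this proves the bound for $g$. ∎

### A.6 Proof of Theorem 4.5

*Step 1: Upper bound.*

By (A1), $|\phi_U|\ge1/2$ on $[0,t_1]$, where $t_1=M^{-1/2}$. Thus (A.14) gives $\|\Psi_j\|_{L_2[t_1/2,t_1]}=O_p(n^{-1/2})$.

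The function $\Psi_j$ is the transform of a function supported in $[0,2M]$ with bounded $L_1$ norm. Its Taylor polynomial of degree $k-1$ therefore has error at most $(C|t|/k)^k$. Expansion in Legendre polynomials shows that any polynomial $\pi$ of degree less than $k$ satisfies
$$\sup_{[0,3T]}|\pi|\le(CT)^k\,\|\pi\|_{L_2[t_1/2,t_1]},\qquad T\ge1.$$
Combining these facts,
$$\sup_{[0,3T]}|\Psi_j|\le(C_2T)^k\{O_p(n^{-1/2})+k^{-k}\}.$$
Take $k=\lfloor\log n/(2\log\log n)\rfloor$ and $T=k/(2C_2)$. Then $k^k\le n^{1/2}$, and the right-hand side is $O_p(2^{-k})$.

On $[T,3T]$, the ratios $R_j$ for the true and fitted triples differ by $\Psi_j/(F_0\tilde F_0)=O_p(T^{2\beta}2^{-k})$. Applying (A.5) to both triples and subtracting gives $\tilde\theta-\theta=O_p(T^{-s-2})$. By (A.15), $\mathcal D=O_p(T^{-s})=O_p(\ell_n)$. Theorem 4.2 now gives the upper bound, as in section A.4.

*Step 2: Lower bound.*

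Use $f$, $g^\circ$ and the three-point response of section A.5, with $\theta=50$ and $U$ standard normal. Let $k=\lceil2\log n/\log\log n\rceil$. In $[1/4,1/2]$, place $2k+2$ disjoint rescaled copies $b_l$ of a smooth bump, with width of order $1/k$ and height $k^{-s}$.

For $\psi=\sum_l\lambda_lb_l$, consider the polytope defined by $|\lambda_l|\le1$ and $\int x^j\psi f=0$ for $0\le j\le k$. At an extreme point, at least $k+1$ coordinates equal $\pm1$. For this choice, $\|\psi\|_2\ge ck^{-s}$, and the means $g^\circ\pm\psi$ both satisfy Condition A.

The two models have $\psi_0=0$, $\psi_1=2\psi f$ and $\psi_2=4x\psi f$. These functions have vanishing moments of all orders below $k$. Let $\varphi$ be the standard normal density and let $\mu=E(X)$. Jensen's inequality gives $f_W(w)\ge e^{-1/2}\varphi(w-\mu)$. Expansion in Hermite polynomials then yields
$$\mathrm{KL}\le C\sum_j\int\frac{(\varphi*\psi_j)^2(w)}{\varphi(w-\mu)}\,dw=C\sum_j\sum_{m\ge k}\frac1{m!}\Big\{\int(x-\mu)^m\psi_j(x)\,dx\Big\}^2\le\frac C{k!}\le\frac Cn .$$
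The two-point bound completes the proof. ∎
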